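# Optimality in Concave Dynamic Programming without Interiority or Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stochastic dynamic programs with a finite-dimensional state, exogenous shocks, concave rewards and finite value. With no further regularity, a plan is optimal if and only if it satisfies an Euler condition on an effective state space and a transversality condition. One price process serves for all plans. It splits the loss of any plan exactly into Euler residuals and a transversality term, and it links the two conditions to the thrifty and equalizing properties. For growth models with free disposal and a differentiable, increasing utility, we show that the classical transversality condition is necessary for every technology with finite value exactly when the utility has finite asymptotic elasticity at zero. We also answer a question of Karatzas and Sudderth in the negative.

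## 1 Introduction

There are two familiar ways to recognize an optimal plan. The first, due to Dubins and Savage (1965) and carried over to dynamic programming by Blackwell (1970), asks that the plan be "thrifty" and "equalizing." The second, standard in economics (Stokey and Lucas, 1989), asks for an Euler equation and a transversality condition. Karatzas and Sudderth (2008), hereafter K&S, related the two. Their Theorem 10 gives the second characterization for interior plans, when the reward is concave, nonnegative, continuously differentiable and monotone in the state. For nonsmooth problems in one dimension, they asked whether certain Euler inequalities and a transversality condition imply optimality.

Our main result, Theorem 5, keeps only concavity and finiteness of the value. The reward may be nonsmooth, discontinuous, non-monotone and unbounded in both directions. Neither the plan under study nor any other plan need be interior. The Euler condition is stated with conditionally integrable prices on an *effective state space*, a restriction that cannot be omitted. In the setting of K&S's Theorem 10 this space is the closure of the whole state space. For nonnegative rewards on an orthant, it leaves out only those goods that no plan can hold. The same prices give an exact formula for the loss of every plan, whether or not an optimal plan exists (Theorem 4).

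Price characterizations have a long history. For deterministic models see Weitzman (1973), McKenzie (1986) and Michel (1990), and for stochastic growth models see Zilcha (1976) and Papageorgiou (1994). These works obtain prices from assumptions such as interiority, free disposal or boundedness. Rincón-Zapatero and Santos (2009) treat boundary solutions, and Marimon and Werner (2021) nonsmooth value functions, under qualifications on the constraints. On a finite horizon, Pennanen and Perkkiö (2022) obtain dual solutions under continuity and recourse conditions. Kamihigashi (2003) proves very general stochastic necessity results for transversality conditions. To our knowledge, a stochastic price characterization on an infinite horizon with no constraint qualification is new.

Several of our tools are borrowed. The forward construction of prices follows Weitzman, and our Euler residuals are the "value losses" of turnpike theory (McKenzie, 1986). Transversality conditions that compare two plans appear in Michel (1990). Passing to a face of the feasible set is an idea of Borwein and Wolkowicz (1981), and the treatment of singular multipliers follows Rockafellar and Wets (1976).

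Section 2 sets up the model, and Section 3 proves the main results. Section 4 determines when the transversality condition takes its classical form. Section 5 answers the question of K&S. Measure-theoretic details are collected in the Appendix.

## 2 Thrifty and equalizing

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space with a filtration $\{\mathcal F_n\}_{n\ge0}$, where $\mathcal F_0$ is generated by the null sets. The discounted reward for moving from $x$ to $y$ on day $n$ is
$$F_n:\Omega\times\mathbb R^l\times\mathbb R^l\to[-\infty,\infty).$$
It is $\mathcal F_n\otimes$Borel measurable and concave in $(x,y)$. The value $-\infty$ marks an infeasible move. We suppress $\omega$ and identify random variables that agree almost surely.

A *continuation* at date $n$ is an adapted sequence $\kappa=(x_k,y_k)_{k\ge n}$ with
$$x_{k+1}=y_k,\qquad \sum_{k\ge n}\mathbb E\,[F_k(x_k,y_k)^-]<\infty .$$
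It *starts at* $x_n$, and its total reward is $T(\kappa):=\sum_{k\ge n}F_k(x_k,y_k)$. A convex combination of continuations at date $n$, with $\mathcal F_n$-measurable weights, is again a continuation. Its total reward is at least the same combination of the total rewards.

Fix an initial state $\xi\in\mathbb R^l$. A *plan* $\pi=(x^\pi_k,y^\pi_k)_{k\ge1}$ is a continuation at date 1 that starts at $\xi$. Put
$$F_k^\pi:=F_k(x_k^\pi,y_k^\pi),\quad Q_n^\pi:=\sum_{k\le n}F_k^\pi,\quad T_n^\pi:=\sum_{k\ge n}F_k^\pi,\quad R^\pi:=\mathbb E\,T_1^\pi .$$
**We assume throughout that the value $V:=\sup_\pi R^\pi$ is finite.** Thus plans exist, and each has $\sum_k\mathbb E|F_k^\pi|<\infty$. A plan is *optimal* if $R^\pi=V$.

The *Markov model* of K&S is the following special case. The filtration is generated by a Markov chain $\{z_n\}$. There is a convex Borel set $X\subseteq\mathbb R^l$, and there are nonempty action sets $\Gamma(x,z)\subseteq X$ whose graph is Borel, and convex for each $z$. For a real-valued $F$ and $\beta\in(0,1)$,
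$$F_n(x,y)=\beta^{n-1}F(x,y,z_n)\quad\text{if } x\in X,\ y\in\Gamma(x,z_n),$$
and $F_n=-\infty$ otherwise. When $F\ge0$, every feasible adapted sequence starting at $\xi$ is a plan.

Let $W_n(a)$ be the supremum of $\mathbb E\,T(\kappa)$ over the continuations at date $n$ that start at $a$. Then
$$\Lambda_n^\pi:=\mathbb E\,Q^\pi_{n-1}+W_n(x_n^\pi)$$
is the most that can be earned by following $\pi$ before day $n$. Hence $V=\Lambda^\pi_1\ge\Lambda^\pi_2\ge\dots\ge R^\pi$. Let $\Lambda^\pi:=\lim_n\Lambda_n^\pi$.

**Definition 1.** The plan $\pi$ is *thrifty* if $V=\Lambda^\pi$, and *equalizing* if $\Lambda^\pi=R^\pi$.

Optimality is thus equivalent to the two properties together. In the Markov model with $F\ge0$ they agree with those of K&S, because measurable $\varepsilon$-optimal plans exist there (Bertsekas and Shreve, 1978, Chapter 9).

## 3 The Euler and transversality conditions

We first decide which states are to be priced. A *stock* at date $n$ is an $\mathcal F_{n-1}$-measurable random vector. It is *viable* if some continuation at date $n$ starts there.

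**Definition 2.** A viable stock $a$ at date $n$ is *relevant* if
$$x_n^\pi=\lambda a+(1-\lambda)b \tag{3.1}$$
for some plan $\pi$, viable stock $b$ and constant $\lambda\in(0,1)$.

Let $\mathcal S_n$ be the set of relevant stocks. It contains every $x_n^\pi$. Let $\mathcal M_n$ be the set of finite convex combinations of relevant stocks with $\mathcal F_n$-measurable weights.

**Lemma 1.** *(i) $\mathcal S_n$ is closed under finite convex combinations with $\mathcal F_{n-1}$-measurable weights.*

*(ii) Every $a\in\mathcal M_n$ satisfies (3.1) for some $\pi$, some $\lambda\in(0,1)$ and some $b\in\mathcal M_n$. If $a\in\mathcal S_n$, one can take $b\in\mathcal S_n$.*

*(iii) Every $a\in\mathcal M_n$ starts a continuation. Every such continuation has $\sum_k\mathbb E|F_k(x_k,y_k)|<\infty$ and $y_k\in\mathcal S_{k+1}$ for all $k\ge n$.*

*Proof.* In Definition 2 the stock $b$ is also relevant, and $\lambda$ can be decreased by moving $b$ toward $a$. Let $a=\sum_{i=1}^m\theta_ia^i\in\mathcal M_n$, and write $x_n^{\pi_i}=\lambda a^i+(1-\lambda)b^i$ with a common $\lambda$. The average $\pi$ of the plans $\pi_i$ satisfies
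$$x_n^\pi=\frac\lambda m\,a+\sum_{i=1}^m\Big(\frac{\lambda(1-\theta_i)}m\,a^i+\frac{1-\lambda}m\,b^i\Big).$$
The weights in the sum add up to $1-\lambda/m$, which proves (ii). If the $\theta_i$ are $\mathcal F_{n-1}$-measurable, then $a$ and the normalized sum are viable stocks, which proves (i).

Mixing continuations from the $a^i$ gives one from $a$. Now take $\pi,\lambda,b$ as in (ii), and any continuations $\kappa,\kappa'$ from $a,b$. Following $\pi$ before day $n$ and $\lambda\kappa+(1-\lambda)\kappa'$ afterwards gives a plan $\hat\pi$. This plan shows that each $y_k$ of $\kappa$ is relevant. By concavity, $\lambda F_k(x_k,y_k)^+\le (F_k^{\hat\pi})^++F_k(x_k',y_k')^-$, and the summability follows. $\square$

There is a sequence $a_n^1,a_n^2,\dots$ in $\mathcal S_n$ such that the random set
$$X_n:=\operatorname{cl}\operatorname{conv}\{a_n^1,a_n^2,\dots\}$$
contains each relevant stock almost surely (see the Appendix). This determines $X_n$ up to a null set, and we call it the *effective state space*. Let $L_n$ be the linear span of $X_n-X_n$.

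An *orthant model* is one in which every $F_n$ equals $-\infty$ outside $\mathbb R^l_+\times\mathbb R^l_+$. In such a model, good $i$ is *available* at date $n$ on the essential union, over all plans, of the events $\{(x_n^\pi)_i>0\}$. Let $O_n$ be the random set of $x\in\mathbb R^l_+$ that vanish in all unavailable coordinates.

**Lemma 2.** *(i) In the Markov model with $F\ge0$, every $X$-valued stock is viable. If some plan has $x_n^\pi\in\operatorname{int}X$ almost surely, then $X_n=\operatorname{cl}X$.*

*(ii) In an orthant model, $X_n\subseteq O_n$. Suppose that every stock $a\ge\lambda x_n^\pi$ is viable, for all plans $\pi$ and all $\lambda>0$. Then $X_n=O_n$, and $\lambda x_n^\pi\in\mathcal S_n$ for all such $\pi,\lambda$.*

*Proof.* (i) Viability follows by measurable selection from $\Gamma$. Let $x\in X$ have rational coordinates. Let $a=x$ on the event that $|x_n^\pi|\le m$ and $x_n^\pi$ is at distance more than $1/m$ from the complement of $X$, and let $a=x_n^\pi$ elsewhere. For a small constant $\delta>0$ the stock $x_n^\pi-\delta(a-x_n^\pi)$ is $X$-valued, so $a$ is relevant. Letting $m\to\infty$ gives $x\in X_n$ almost surely, and such points $x$ are dense in $X$.

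(ii) A relevant stock satisfies $0\le\lambda a\le x_n^\pi$ by (3.1), so it lies in $O_n$. Conversely, suppose $\lambda x_n^\pi\le a\le Kx_n^\pi$ with $K\ge1$, and put $\delta=1/(2K)$. Under the hypothesis, both $a$ and $(x_n^\pi-\delta a)/(1-\delta)$ are viable, so $a$ is relevant. This applies to
$$\lambda x_n^\pi+t\,\mathbf e_i\mathbf 1\{(x_n^\pi)_i>1/m\},\qquad t\ge0,$$
where $\mathbf e_i$ is the $i$th unit vector. So $X_n$ contains $0$ and the ray through $\mathbf e_i$ for each available $i$. $\square$

A *price system* is an adapted $\mathbb R^l$-valued sequence $\{p_n\}_{n\ge1}$ with $\mathbb E[\,|p_{n}|\mid\mathcal F_{n-1}]<\infty$ almost surely. Given one, put
$$q_n:=\mathbb E[p_{n+1}\mid\mathcal F_n],\qquad H_n(x,y):=F_n(x,y)-p_n\cdot x+q_n\cdot y .$$
The *Euler residual* of a plan is
$$r_n^\pi:=\sup_{X_n\times X_{n+1}}H_n-H_n(x_n^\pi,y_n^\pi)\ \ge0 .$$

**Definition 3.** The plan $\pi$ satisfies the *Euler condition* if $r_n^\pi=0$ almost surely for all $n$. It satisfies the *transversality condition* if
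$$\lim_n\mathbb E\big[\big(p_n\cdot(x_n^\pi-x_n^{\pi'})\big)^+\big]=0\quad\text{for every plan }\pi'. \tag{3.2}$$

The Euler condition says that $(p_n,-q_n)$ is a supergradient at $(x_n^\pi,y_n^\pi)$ of the restriction of $F_n$ to $X_n\times X_{n+1}$.

**Remark 1.** The restriction is needed for two reasons.

First, a good may be unavailable. If $X=[0,\infty)$, $\Gamma\equiv\{0\}$ and $F=\sqrt x$, the only plan has $x_2=0$, where $F$ has no supergradient.

Second, tomorrow's constraints may restrict today's choice. Let $z$ be uniform on $(0,1)$ and revealed on day 2. Let $F_1=-y$, let $F_2=0$ for $x\ge z$ and $-\infty$ otherwise, and let $F_n=0$ for $n\ge3$. The optimal choice is $y_1=1$. Unrestricted maximization of $H_1$ and $H_2$ would require both $q_1=1$ and $p_2=0$. Here $X_2=[1,\infty)$.

To construct prices, we allow the planner to trade stocks. A *pair* at date $k$ is an element $(x,y)\in\mathcal M_k\times\mathcal S_{k+1}$ with $F_k(x,y)^-$ integrable. It is the first term of a continuation, so $F_k(x,y)$ is integrable by Lemma 1.

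An *$n$-program* consists of arbitrary pairs $(x_k,y_k)$ at the dates $k<n$, followed by a continuation at date $n$ that starts in $\mathcal M_n$. Its *trades* are $d_k:=x_k-y_{k-1}$ for $k\le n$, where $y_0:=\xi$. The $n$-programs form a convex set that contains all plans. Those with $d_n=0$ are the $(n-1)$-programs, a $0$-program being a plan.

**Lemma 3.** *There is a price system with $p_n\in L_n$ such that $p_n\cdot(a-a')$ is integrable for all $a,a'\in\mathcal M_n$, and such that for every $n$ and every $n$-program,*
$$\mathbb E\Big[\sum_{k\ge1}F_k(x_k,y_k)-\sum_{k\le n}p_k\cdot d_k\Big]\le V. \tag{3.3}$$

*Proof.* For $n=0$, (3.3) holds by the definition of $V$. Suppose that $p_1,\dots,p_{n-1}$ have been found. We construct $p_n$.

*Step 1: the space of trades.* Let
$$U:=\{t(a-x_n^\pi): t>0,\ a\in\mathcal M_n,\ \pi\text{ a plan}\},$$
and define $U^0$ in the same way with $a\in\mathcal S_n$. Both are convex cones. If $x_n^{\pi'}=\lambda a+(1-\lambda)b$ as in Lemma 1(ii), then
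$$-\lambda(a-x_n^\pi)=\big[\lambda x_n^\pi+(1-\lambda)b\big]-x_n^{\pi'} .$$
Hence $U$ and $U^0$ are linear spaces. They contain $\mathcal M_n-\mathcal M_n$ and $\mathcal S_n-\mathcal S_n$ respectively.

For $0\le\varphi\le1$ we have $\varphi(a-x_n^\pi)=[\varphi a+(1-\varphi)x_n^\pi]-x_n^\pi$. So $U$ is stable under multiplication by $L^\infty(\mathcal F_n)$, and $U^0$ under multiplication by $L^\infty(\mathcal F_{n-1})$. Each element of $U$ is a finite sum $\sum\varphi_iw_i$ with $\varphi_i\in L^\infty(\mathcal F_n)$ and $w_i\in U^0$, and takes its values in $L_n$.

*Step 2: a linear price functional.* For an $n$-program $\rho$ and for $d\in U$, put
$$J(\rho):=\mathbb E\Big[\sum_{k\ge1}F_k(x_k,y_k)-\sum_{k<n}p_k\cdot d_k\Big],\qquad v(d):=\sup\{J(\rho):d_n=d\}.$$
The function $v$ is concave, and $v(0)=V$ by the induction hypothesis. Following $\pi$ before day $n$ and then continuing from $a$ shows that $v(a-x_n^\pi)>-\infty$. By Step 1, therefore, $v>-\infty$ near $0$ on every line through $0$.

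It follows that $v<\infty$ everywhere, and that the directional derivative of $v$ at $0$ is finite and superlinear. By the Hahn–Banach theorem, this derivative is dominated by a linear functional $\Phi$ on $U$. Thus
$$J(\rho)\le V+\Phi(d_n)\quad\text{for every $n$-program }\rho. \tag{3.4}$$

*Step 3: continuity properties.* Let $\kappa$ be a continuation from $a\in\mathcal M_n$, and let $\varphi$ be $\mathcal F_n$-measurable with $0\le\varphi\le1$. Apply (3.4) to the program that follows $\pi$ before day $n$ and $\varphi\kappa+(1-\varphi)\pi$ afterwards. This gives
$$\Phi\big(\varphi(a-x_n^\pi)\big)\ge R^\pi-V-\mathbb E|T(\kappa)-T_n^\pi| .$$
So for each $d\in U$ the map $\varphi\mapsto\Phi(\varphi d)$ is bounded below on $\{0\le\varphi\le1\}$. The same holds for $-d$, so this map is a bounded linear functional on $L^\infty(\mathcal F_n)$.

We claim also that, for $w\in U^0$,
$$\Phi(\mathbf 1_Aw)\to0\quad\text{as }\mathbb P(A)\to0,\ A\in\mathcal F_{n-1}. \tag{3.5}$$
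This is trivial for $n=1$. For $n\ge2$ we may take $w=a-x_n^\pi$ with $a\in\mathcal S_n$. Choose a plan $\pi^*$ with $R^{\pi^*}>V-\varepsilon$. Let $\rho$ follow $\pi^*$, except that on $A$ it uses the pair of $\pi$ on day $n-1$ and a fixed continuation from $a$ afterwards. Then $d_n=\mathbf 1_Aw$ and $J(\rho)=R^{\pi^*}+\mathbb E[\mathbf 1_Ah]$, where $h$ is integrable and does not depend on $A$. By (3.4), the lower limit in (3.5) is at least $-\varepsilon$. Since $\varepsilon$ is arbitrary and $-w\in U^0$, the claim follows.

*Step 4: the price vector.* By the theorem of Yosida and Hewitt (1952), a bounded linear functional on $L^\infty(\mathcal F_n)$ is uniquely the sum of one with an integrable density and a singular one. A functional $s$ is *singular* if there are $A_m\in\mathcal F_n$ with $\mathbb P(A_m)\to0$ and $s(\varphi)=s(\mathbf 1_{A_m}\varphi)$ for all $\varphi$ and $m$. Write accordingly
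$$\Phi(\varphi d)=\mathbb E[\varphi\,G(d)]+s_d(\varphi),\qquad d\in U,\ \varphi\in L^\infty(\mathcal F_n).$$
By (3.5) and the Radon–Nikodym theorem, there is also $G^0(w)\in L^1(\mathcal F_{n-1})$ with
$$\Phi(\varphi w)=\mathbb E[\varphi\,G^0(w)],\qquad w\in U^0,\ \varphi\in L^\infty(\mathcal F_{n-1}).$$
By uniqueness, $G$ is linear over $L^\infty(\mathcal F_n)$ and $G^0$ is linear over $L^\infty(\mathcal F_{n-1})$. Lemma 10 of the Appendix then gives $G(d)=\tilde p\cdot d$ and $G^0(w)=\tilde q\cdot w$. Here $\tilde p$ is $\mathcal F_n$-measurable and conditionally integrable given $\mathcal F_{n-1}$, $\tilde q$ is $\mathcal F_{n-1}$-measurable, and both take values in $L_n$. Define
$$\nu:=\tilde q-\mathbb E[\tilde p\mid\mathcal F_{n-1}],\qquad p_n:=\tilde p+\nu\in L_n .$$
For $w\in U^0$, the variable $\nu\cdot w=G^0(w)-\mathbb E[G(w)\mid\mathcal F_{n-1}]$ is integrable, and
$$\mathbb E[\nu\cdot w]=\Phi(w)-\mathbb E\,G(w)=s_w(1). \tag{3.6}$$
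By the last sentence of Step 1, $p_n\cdot d$ is integrable for all $d\in U$.

*Step 5: proof of (3.3).* Let $\rho$ be an $n$-program whose continuation $\kappa$ starts at $a=\sum\theta_ia^i$. The stock $a^\circ:=\sum\mathbb E[\theta_i\mid\mathcal F_{n-1}]\,a^i$ is relevant by Lemma 1. Let $\kappa^\circ$ be a continuation from it, and put $d:=a-y_{n-1}$ and $w:=a^\circ-y_{n-1}\in U^0$. Each $\nu\cdot(a^i-y_{n-1})$ is integrable and $\mathcal F_{n-1}$-measurable, so (3.6) gives
$$\mathbb E[\nu\cdot d]=\mathbb E[\nu\cdot w]=s_w(1).$$
Choose events $A_m$ that serve for both $s_d$ and $s_w$. Obtain $\rho_m$ from $\rho$ by replacing $\kappa$ with $\kappa^\circ$ on $A_m$. Then $J(\rho_m)\to J(\rho)$, while
$$\Phi(\mathbf 1_{A_m^c}d+\mathbf 1_{A_m}w)=\mathbb E[\mathbf 1_{A_m^c}G(d)+\mathbf 1_{A_m}G(w)]+s_w(1)\ \longrightarrow\ \mathbb E[p_n\cdot d].$$
Applying (3.4) to $\rho_m$ and passing to the limit gives (3.3). $\square$

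Fix a price system as in Lemma 3, and call its terms the *shadow prices*. They do not depend on any plan.

**Theorem 4.** *With the shadow prices, every plan $\pi$ satisfies*
$$V-R^\pi=\sum_{n\ge1}\mathbb E\,r_n^\pi+\Theta^\pi,\qquad\text{where}\quad \Theta^\pi:=\sup_{\pi'}\ \lim_n\mathbb E\big[p_n\cdot(x_n^\pi-x_n^{\pi'})\big]\ge0 . \tag{3.7}$$
*The limit exists for every plan $\pi'$.*

*Proof.* Put $\bar H_k(x,y):=H_k(x,y)-H_k(x_k^\pi,y_k^\pi)$ and
$$\tau_n^\pi:=\sup_{a\in\mathcal M_n}\big\{W_n(a)-\mathbb E[p_n\cdot(a-x_n^\pi)]\big\}\ \ge\ W_n(x_n^\pi)\ \ge\ \mathbb E\,T_n^\pi .$$
With $y_0^\pi:=\xi$ we have $d_k=(x_k-x_k^\pi)-(y_{k-1}-y^\pi_{k-1})$. So the left side of (3.3), for an $n$-program with continuation $\kappa$, equals
$$\mathbb E\,Q_{n-1}^\pi+\sum_{k<n}\mathbb E\,\bar H_k(x_k,y_k)+\mathbb E\big[T(\kappa)-p_n\cdot(x_n-x_n^\pi)\big].$$
Its supremum over all $n$-programs is exactly $V$, because plans are among them. The pairs and the continuation can be chosen independently of one another. By Lemma 11 of the Appendix, the supremum of $\mathbb E\,\bar H_k$ over pairs is $\mathbb E\,r_k^\pi$. Hence
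$$V=\mathbb E\,Q^\pi_{n-1}+\sum_{k<n}\mathbb E\,r_k^\pi+\tau_n^\pi . \tag{3.8}$$

Since $\tau_n^\pi\ge\mathbb E\,T_n^\pi\to0$, the series $\sum_k\mathbb E\,r_k^\pi$ converges, and $\tau_n^\pi$ tends to
$$\tau^\pi:=V-R^\pi-\sum_k\mathbb E\,r_k^\pi\ \in[0,V-R^\pi].$$
By definition, $\mathbb E[p_n\cdot(x_n^\pi-x_n^{\pi'})]=\tau_n^\pi-\tau_n^{\pi'}$, and this tends to $\tau^\pi-\tau^{\pi'}$. Nearly optimal plans show that $\inf_{\pi'}\tau^{\pi'}=0$. Therefore $\Theta^\pi=\tau^\pi$. $\square$

We can now prove the main result.

**Theorem 5.** *Let the rewards be concave and the value finite, as in Section 2. For a plan $\pi$, the following are equivalent:*

*(a) $\pi$ is optimal;*

*(b) $\pi$ satisfies the Euler and transversality conditions for the shadow prices;*

*(c) $\pi$ satisfies the Euler and transversality conditions for some price system.*

*Proof.* Assume (a). By (3.7) all the residuals vanish, and then $\tau_n^\pi=\mathbb E\,T_n^\pi$ by (3.8). Let $\kappa$ be a continuation from $a\in\mathcal M_n$, and let $A\in\mathcal F_n$. Using $\kappa$ on $A$ and $\pi$ off $A$ in the definition of $\tau_n^\pi$ gives
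$$\mathbb E\big[\mathbf 1_A\big(T(\kappa)-T_n^\pi+p_n\cdot(x_n^\pi-a)\big)\big]\le0 .$$
Since $A$ is arbitrary,
$$p_n\cdot(x_n^\pi-a)\le\mathbb E[T_n^\pi-T(\kappa)\mid\mathcal F_n]. \tag{3.9}$$
Take for $\kappa$ the tail of a plan $\pi'$. The expectation in (3.2) is then at most $\mathbb E|T_n^\pi|+\mathbb E|T_n^{\pi'}|$, which tends to zero. So (b) holds, and (b) clearly implies (c).

Assume (c). Fix a plan $\pi'$ and put $\Delta_n:=p_n\cdot(x_n^\pi-x_n^{\pi'})$. The Euler condition gives
$$\Delta_n+F_n^{\pi'}-F_n^\pi\le\mathbb E[\Delta_{n+1}\mid\mathcal F_n].$$
By (3.2), $\Delta_N^+$ is integrable for all large $N$. Backward induction in the last inequality shows that every $\Delta_n^+$ is integrable. Taking expectations, starting from $\Delta_1=0$, we get
$$\mathbb E[Q_{N-1}^{\pi'}-Q_{N-1}^\pi]\le\mathbb E\,\Delta_N^+\to0 .$$
Hence $R^{\pi'}\le R^\pi$. $\square$

The next theorem matches the two characterizations. Its first part extends Theorem 8 of K&S.

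**Theorem 6.** *Use the shadow prices. A plan $\pi$ is thrifty if and only if it satisfies the Euler condition and the envelope condition*
$$W_n(a)\le W_n(x_n^\pi)+\mathbb E[p_n\cdot(a-x_n^\pi)]\qquad\text{for all }n\ge1,\ a\in\mathcal M_n .$$
*A thrifty plan has $\Theta^\pi=\Lambda^\pi-R^\pi$, and it is equalizing if and only if it satisfies the transversality condition.*

*Proof.* By (3.8),
$$V-\Lambda_n^\pi=\sum_{k<n}\mathbb E\,r_k^\pi+\big(\tau_n^\pi-W_n(x_n^\pi)\big).$$
All terms on the right are nonnegative, and the last vanishes exactly when the envelope condition holds at date $n$. This proves the first assertion. For a thrifty plan, (3.7) gives $\Theta^\pi=V-R^\pi=\Lambda^\pi-R^\pi$. Such a plan is equalizing exactly when it is optimal, so Theorem 5 completes the proof. $\square$

## 4 The classical transversality condition

Condition (3.2) refers to all competing plans. It can often be replaced by a single limit.

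**Definition 4.** A plan $\pi$ in an orthant model is *classically supported* if there is a nonnegative price system such that $(x_n^\pi,y_n^\pi)$ almost surely maximizes $H_n$ over $O_n\times O_{n+1}$ for every $n$, and
$$\lim_n\mathbb E[p_n\cdot x_n^\pi]=0 .$$

Such a plan is optimal by Theorem 5, since $X_n\subseteq O_n$ and $p_n\cdot x_n^{\pi'}\ge0$.

**Theorem 7.** *Suppose that each $F_n$ is nonnegative wherever it is finite. Then $\pi$ is optimal if and only if, for some price system, it satisfies the Euler condition and*
$$\sigma_n:=\mathbb E\Big[\sup_{x\in X_n}p_n\cdot(x_n^\pi-x)\Big]\longrightarrow0 . \tag{4.1}$$
*For the shadow prices, $\lim_n\sigma_n=\Theta^\pi$ for every plan. In the Markov model with $F\ge0$ and $X=\mathbb R_+^l$, a plan is optimal if and only if it is classically supported.*

*Proof.* Condition (4.1) implies (3.2), so sufficiency follows from Theorem 5.

Now use the shadow prices. The maximum of $p_n\cdot(x_n^\pi-a_n^i)$ over $i\le m$ is attained by an element of $\mathcal M_n$. Since $W_n\ge0$ on $\mathcal M_n$, monotone convergence gives $\sigma_n\le\tau_n^\pi$. Also $\sigma_n\ge\mathbb E[p_n\cdot(x_n^\pi-x_n^{\pi'})]$ for every plan $\pi'$. Hence $\sigma_n\to\Theta^\pi$, and necessity follows from (3.7).

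In the last case of the theorem, $X_n=O_n$ by Lemma 2. Finiteness of $\sigma_n$ forces the prices of available goods to be nonnegative. The other prices vanish because $p_n\in L_n$. Thus $\sigma_n=\mathbb E[p_n\cdot x_n^\pi]$. $\square$

**Remark 2.** Consider the Markov model with a differentiable $F\ge0$ and an interior plan. Then $X_n=\operatorname{cl}X$, and $(x_n,y_n)$ is interior to the convex graph of $\Gamma(\cdot,z_n)$. The Euler condition reads
$$p_n=\beta^{n-1}D_xF(x_n,y_n,z_n),\qquad q_n=-\beta^{n-1}D_yF(x_n,y_n,z_n),$$
which is the usual Euler equation. If $0\in X\subseteq\mathbb R^l_+$ and $D_xF\ge0$, the supremum in (4.1) equals $p_n\cdot x_n$. This recovers Theorem 10 of K&S for the state spaces to which its proof applies.

We turn to rewards that may be unbounded below. Fix $\beta\in(0,1)$ and a concave differentiable $u:(0,\infty)\to\mathbb R$ with $u'>0$. Put $u(0):=u(0+)$, and $u:=-\infty$ on $[-\infty,0)$. A *growth model with utility $u$* is an orthant model with
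$$F_n(x,y)=\beta^{n-1}u(g_n(x,y)),\qquad x,y\in\mathbb R^l_+ .$$
Here the consumption $g_n$, with values in $[-\infty,\infty)$, is $\mathcal F_n\otimes$Borel measurable, concave in $(x,y)$ and nondecreasing in $x$, and $g_n(0,0)\ge0$.

Kamihigashi (2005) proved that the classical condition is necessary for bounded utilities and for those with constant relative risk aversion. Sufficient conditions close to (a) below, used with the same scaling argument, go back to Ekeland and Scheinkman (1986); see also Kamihigashi (2003) and Bosi, Desmarchelier and Pham (2026). The next theorem adds the existence of prices without interiority or a smooth technology, and shows that (a) cannot be weakened. Condition (a) resembles the asymptotic elasticity condition that Kramkov and Schachermayer (1999) impose at infinity.

**Theorem 8.** *For $u$ and $\beta$ as above, the following are equivalent:*

*(a) $\displaystyle\limsup_{c\downarrow0}\frac{c\,u'(c)}{1+|u(c)|}<\infty$;*

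*(b) in every growth model with utility $u$ and finite value, a plan is optimal if and only if it is classically supported;*

*(c) in every deterministic one-good model with utility $u$, finite value and $g_n(x,y)=A_nx^{\alpha_n}-y$, where $A_n>0$ and $0<\alpha_n<1$, every optimal plan with positive stocks and consumptions satisfies $x_nD_xF_n(x_n,y_n)\to0$.*

*Proof.* Assume (a). We claim that for each $\lambda\in(0,1)$ there is a constant $C$ with
$$u(\lambda c)^-\le C\,(1+u(c)^-),\qquad c\ge0. \tag{4.2}$$
This is clear if $u(0)>-\infty$. Otherwise there are $c_0,K>0$ such that $u<0$ and $u'/(1-u)\le K/c$ on $(0,c_0]$. Integrating from $\lambda c$ to $c$ gives $1-u(\lambda c)\le\lambda^{-K}(1-u(c))$ on that interval. For $c>c_0$ we have $u(\lambda c)\ge u(\lambda c_0)$. This proves (4.2).

Since $g_n(\lambda x,\lambda y)\ge\lambda g_n(x,y)$, it follows that $\lambda\pi$ is a continuation for every plan $\pi$. Monotonicity in $x$ now gives the hypothesis of Lemma 2(ii). So $X_n=O_n$ and $x_n^\pi/2\in\mathcal S_n$. By Lemma 1(iii), the rewards of $\pi/2$ are absolutely summable in mean.

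Let $\pi$ be optimal, and use the shadow prices. The Euler condition, tested at $(x_n^\pi+\mathbf e_i,y_n^\pi)$, shows that available goods have nonnegative prices. The other prices vanish. Apply (3.9) to the tail $\kappa_n$ of $\pi/2$ to get
$$0\le\tfrac12\,\mathbb E[p_n\cdot x_n^\pi]\le\mathbb E[T_n^\pi-T(\kappa_n)]\to0 .$$
This proves (b). For a plan as in (c), classical support forces $p_n=D_xF_n(x_n,y_n)$, so (b) implies (c).

Finally, suppose that (a) fails. Choose $b_k>0$ so that the numbers $m_k:=b_ku'(b_k)$ satisfy
$$m_k\ge2^k(1+|u(b_k)|),\qquad m_{k+1}\ge m_k/\beta .$$
Let $n_k$ be the least $n$ with $\beta^{n-1}m_k\le1$. Then $n_k$ is strictly increasing, and $\beta<\beta^{n_k-1}m_k\le1$. Put $c_n:=b_k$ if $n=n_k$, and $c_n:=1$ for all other $n$. Since $\beta^{n_k-1}|u(b_k)|\le2^{-k}$, we have $\sum_n\beta^{n-1}|u(c_n)|<\infty$. Define
$$\mu_n:=\beta^{n-1}u'(c_n),\quad w_n:=\mu_nc_n,\quad x_1=\xi:=1,\quad x_{n+1}:=1/\mu_n,$$
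$$\alpha_n:=\frac1{1+w_n},\qquad A_n:=(c_n+x_{n+1})\,x_n^{-\alpha_n}.$$
The stocks $x_n$ form a plan $\pi$ with consumptions $c_n$. Moreover $w_{n_k}\in[\beta,1]$, and
$$x_nD_xF_n(x_n,x_{n+1})=\alpha_n\mu_n(c_n+x_{n+1})=1\quad\text{for all }n.$$

It remains to show that $\pi$ is optimal, which also makes the value finite. Let $\pi'$ be any plan, with stocks $t_nx_n$ and consumptions $c_n'$. Put
$$\eta(w,t):=w+t-(1+w)\,t^{1/(1+w)} .$$
For $w>0$ and $t\ge0$, the inequality of arithmetic and geometric means gives $\eta\ge0$, with equality only at $t=1$. By concavity of $u$,
$$\beta^{n-1}\big(u(c_n')-u(c_n)\big)\le\mu_n(c_n'-c_n)=t_n-t_{n+1}-\eta(w_n,t_n).$$
Summing, and using $t_1=1$, we obtain
$$Q_N^{\pi'}-Q_N^\pi\le1-t_{N+1}-\sum_{n\le N}\eta(w_n,t_n).$$
Suppose $R^{\pi'}>R^\pi$. Then there is $\delta\in(0,1)$ with $t_n\le1-\delta$ for all large $n$. But $\eta$ has a positive minimum on $[\beta,1]\times[0,1-\delta]$, so the terms with $n=n_k$ drive the right side to $-\infty$. This contradiction shows that $\pi$ is optimal, and (c) fails. $\square$

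For example, (a) fails for $u(c)=-e^{1/c}$. Thus discounting, a utility bounded above, smoothness, interiority and finite value do not together make the classical condition necessary. Condition (3.2) still holds in that example, by Theorem 5.

## 5 Euler inequalities

K&S end with the Markov model in which $X=[0,\infty)$ and $\Gamma(x,z)=[0,\gamma(x,z)]$. Here $\gamma\ge0$ is continuous, and concave and nondecreasing in $x$, and $F\ge0$ is concave in $(x,y)$ and nondecreasing in $x$. Write $F[n]$ for evaluation at $(x_n,y_n,z_n)$, and $D^+,D^-$ for right and left derivatives. They ask whether a plan must be optimal if, almost surely and for all $n$,
$$D_y^+F[n]+\beta\,\mathbb E\big(D_x^+F[n+1]\mid\mathcal F_n\big)\le0\quad\text{on }\{y_n<\gamma(x_n,z_n)\}, \tag{5.1}$$
$$D_y^-F[n]+\beta\,\mathbb E\big(D_x^-F[n+1]\mid\mathcal F_n\big)\ge0\quad\text{on }\{y_n>0\}, \tag{5.2}$$
and if in addition
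$$\lim_n\beta^n\,\mathbb E\big(x_nD_x^+F[n]\big)=0. \tag{5.3}$$
The answer is no, even if the plan is interior, and also even if the reward is smooth.

**Example 1.** Take no shocks, $F(x,y)=\min(x,y)$, $\gamma\equiv2$ and $\xi=1$. The plan $y_n\equiv1$ is interior. At $(1,1)$ both right partial derivatives are $0$ and both left partial derivatives are $1$, so (5.1)–(5.3) hold. The plan earns $1/(1-\beta)$, whereas $y_n\equiv2$ earns $(1+\beta)/(1-\beta)$.

**Example 2.** Take $z_n=n$, $F(x,y,z)=x\min\{(z-2)^+,1\}$, $\gamma(x,z)=x$ and $\xi=1$. Consider the plan $y_n\equiv0$. Inequality (5.1) applies only for $n=1$, where its left side is zero. Inequality (5.2) never applies, and (5.3) is trivial. The plan earns $0$, whereas $y_n\equiv1$ earns $\beta^2/(1-\beta)$.

In the first example, the partial derivatives miss the gain from raising $x$ and $y$ together. In the second, they miss the value of relaxing a later constraint. Prices account for both. Let $\bar x_1:=\xi$ and $\bar x_{n+1}:=\gamma(\bar x_n,z_n)$ be the largest attainable stocks. Then $O_n=[0,\infty)$ where $\bar x_n>0$, and $O_n=\{0\}$ elsewhere.

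**Theorem 9.** *In the model of this section, with finite value, a plan is optimal if and only if there is a nonnegative price system such that $\mathbb E[p_nx_n]\to0$ and, almost surely for every $n$, the point $(x_n,y_n)$ maximizes*
$$\beta^{n-1}F(x,y,z_n)-p_nx+q_ny\qquad\text{over } x\in O_n,\ 0\le y\le\gamma(x,z_n).$$

*Proof.* By Theorem 7, we need only check that the constraint $y\in O_{n+1}$ is redundant. Suppose $\bar x_{n+1}=0$. If $\bar x_n=0$, then $x=0$ and $\gamma(x,z_n)=0$. If $\bar x_n>0$, the nonnegative concave function $\gamma(\cdot,z_n)$ vanishes at an interior point, hence everywhere. In both cases $y=0$. $\square$

## 6 Appendix on measurability

We use the projection and selection theorems (Castaing and Valadier, 1977, Chapter III). If $\mathcal G$ is a complete $\sigma$-field, a $\mathcal G\otimes$Borel subset of $\Omega\times\mathbb R^m$ has its projection on $\Omega$ in $\mathcal G$, and it admits a $\mathcal G$-measurable selection over that projection.

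To construct $X_n$, take an open ball $B$ with rational center and radius. Choose a countable subfamily of $\mathcal S_n$ that maximizes the probability of the union of the events $\{a\in B\}$. Let $a_n^1,a_n^2,\dots$ list the stocks chosen for all such balls. By maximality, each relevant stock lies almost surely in the closure of $\{a_n^i\}_{i\ge1}$.

The rational convex combinations of the $a_n^i$ are dense in $X_n$, so the graph of $X_n$ is $\mathcal F_{n-1}\otimes$Borel measurable. The projection theorem then shows that $r_n^\pi$ is $\mathcal F_n$-measurable.

**Lemma 10.** *Let $(\mathcal G,\mathcal U)$ be $(\mathcal F_n,U)$ or $(\mathcal F_{n-1},U^0)$, in the notation of Step 1 of Lemma 3. Let $G:\mathcal U\to L^1(\mathcal G)$ be linear over $L^\infty(\mathcal G)$. Then $G(d)=p\cdot d$ for all $d\in\mathcal U$, where $p\in L_n$ is $\mathcal G$-measurable and $\mathbb E[\,|p|\mid\mathcal F_{n-1}]<\infty$.*

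*Proof.* The vectors $w^i:=a_n^i-a_n^1$ belong to $U^0$ and span $L_n$. Partition $\Omega$ into countably many $\mathcal F_{n-1}$-events, on each of which a fixed finite subfamily of the $w^i$ is a basis of $L_n$. On such an event let $\{w_i^*\}$ be the dual basis in $L_n$, and put $p:=\sum_iG(w^i)\,w_i^*$. The $w_i^*$ are $\mathcal F_{n-1}$-measurable, so $p$ is conditionally integrable.

On the same event, write a given $d\in\mathcal U$ as $\sum_i\psi_iw^i$ with $\mathcal G$-measurable $\psi_i$. Let $B$ be the part of the event where all $|\psi_i|\le m$. Then
$$\mathbf 1_BG(d)=G\Big(\sum_i\mathbf 1_B\psi_iw^i\Big)=\mathbf 1_B\,p\cdot d .$$
Now let $m\to\infty$. $\square$

**Lemma 11.** *For the shadow prices and any plan $\pi$, the supremum of $\mathbb E\,\bar H_n(x,y)$ over the pairs at date $n$ equals $\mathbb E\,r_n^\pi$.*

*Proof.* Pairs take their values in $X_n\times X_{n+1}$, so the supremum is at most $\mathbb E\,r_n^\pi$.

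For the converse, fix $\varepsilon\in(0,1)$ and put $h:=(1-\varepsilon)\min(r_n^\pi,1/\varepsilon)$. Select an $\mathcal F_n$-measurable $(x',y')\in X_n\times X_{n+1}$ with $\bar H_n(x',y')\ge h$.

Let $E_m$ be the event that $a_k^1,\dots,a_k^m$ affinely span $X_k$ for both $k=n$ and $k=n+1$. These events increase to $\Omega$. Let $\pi^m$ be the average of $2m$ plans that witness (3.1) for these $2m$ stocks. Then $x_k^{\pi^m}$ is a convex combination of points of $X_k$, with positive weight on each of $a_k^1,\dots,a_k^m$. On $E_m$ it therefore lies in the relative interior of $X_k$.

For $\delta\in(0,1)$ put
$$(x,y):=(1-\delta)(x',y')+\delta\,(x_n^{\pi^m},y_n^{\pi^m}).$$
By concavity, $\bar H_n(x,y)$ is at least the integrable variable
$$h':=(1-\delta)h+\delta\,\bar H_n(x_n^{\pi^m},y_n^{\pi^m}).$$
On $E_m$, the points $x$ and $y$ are relatively interior to $X_n$ and $X_{n+1}$. A convex set and its closure have the same relative interior, so $x\in\operatorname{conv}\{a_n^i\}_{i\ge1}$ and $y\in\operatorname{conv}\{a_{n+1}^i\}_{i\ge1}$ there.

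Let $B_j\in\mathcal F_n$ be the part of $E_m$ on which the indices $i\le j$ suffice for both. Then $B_j\uparrow E_m$. Off $B_j$, replace $(x,y)$ by $(x_n^\pi,y_n^\pi)$. A measurable selection of weights and Lemma 1(i) show that the result belongs to $\mathcal M_n\times\mathcal S_{n+1}$. Its price terms in $\bar H_n$ are integrable by Lemma 3, so its reward has an integrable negative part. It is thus a pair, and the supremum is at least $\mathbb E[\mathbf 1_{B_j}h']$. Let $j\to\infty$, $\delta\to0$, $m\to\infty$ and $\varepsilon\to0$, in that order. $\square$
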